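# A Short Proof of the Asymptotic Theory of Spline GEE for Generalized Additive Partial Linear Models with Diverging Number of Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lian, Liang and Wang (2014) studied spline generalized estimating equations for clustered data when the number of linear covariates diverges and the cluster size and number of additive terms are fixed. Their main results are a convergence rate for the estimator and the asymptotic normality of its linear part. We derive both from a single linearization bound, under their regularity and growth conditions. The bound needs only one Taylor expansion and the formula for the variance of a sum. In the normality theorem we correct the definition of a projection, which must use the same additive functions for all members of a cluster, and we read the moment condition conditionally on the covariates. Two examples show that the theorem fails if either point is dropped.

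**Key words and phrases:** Clustered data, diverging dimension, fixed point, GEE, linearization, polynomial splines.

## 1. Introduction

Repeated measurements on one subject are usually correlated, and their joint distribution is seldom known. The generalized estimating equations (GEE) of Liang and Zeger (1986) require only a mean, a variance function and a working correlation matrix. A generalized additive partial linear model lets some covariates enter the mean through unknown smooth functions. When these functions are replaced by splines and the number $p$ of linear covariates grows with the number $n$ of clusters, one has to analyze a nonlinear system of increasing dimension that contains an approximation error and an estimated correlation matrix.

Wang (2011) developed the theory of parametric GEE with diverging $p$. Her proof passes through a chain of lemmas that compare the Jacobian of the equations with simpler matrices, uniformly over a ball. Lian, Liang and Wang (2014), hereafter LLW, extended this method to additive partial linear models, and theirs is the closest work to ours. They use one set of three Jacobian approximations and an injection lemma for consistency. For normality they use a second set of three and a five-term decomposition of a projected score. Several of these steps are referred to Wang (2011) and Wang et al. (2011).

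Related results rest on other tools. Cheng, Zhou and Huang (2014) used empirical processes, with fixed $p$ and sub-Gaussian errors. Wang et al. (2014) allowed diverging dimension for a different estimator, based on quadratic inference functions. General theorems on estimating equations, such as those of Kuchibhotla (2018) and Gauss and Nagler (2024), leave the model-specific estimates to be verified.

We show that one estimate is enough. The idea is to regard the spline error as one more covariate and the inverse working correlation matrix as finitely many more parameters. Each cluster's contribution is then a smooth function of a fixed number of variables, which we expand once about the true linear predictor. Let $r_n$ be the convergence rate. When the errors of this expansion are summed against any covariate-dependent matrices of norm at most $\kappa$, the total is
$$O_p(\kappa\, n r_n^2).$$
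Taking the full design gives consistency, and taking the residuals of the linear covariates gives normality. In each case, the requirement that this error be negligible is equivalent to the growth conditions of LLW. We need no approximation of the Jacobian over a ball, no injection lemma and no empirical process theory. The outside results used in the two proofs are the approximation order of splines, Brouwer's fixed point theorem and Lyapunov's central limit theorem.

Several ingredients are borrowed. Expanding in the correlation parameter goes back to Liang and Zeger (1986). Existence arguments resting on Brouwer's theorem appear in Portnoy (1984) and Wang (2011), and the Newton-type map we use appears in Yuan and Jennrich (1998) and Kuchibhotla (2018). Second-moment bounds for series matrices are standard, as in Newey (1997). Projecting out the nonparametric part, so that only products of errors remain, follows Donald and Newey (1994), Li (2000) and LLW. Our contribution is the reduction of the whole argument to Lemma 6.1.

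The normality theorem of LLW is false as printed, because its projection allows a different function at each position in a cluster. We prove it with the projection that their argument requires, which is also the one used by Cheng, Zhou and Huang (2014).

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives two examples that justify our formulation. Section 5 is a brief discussion, and Section 6 contains the proofs.

## 2. Estimation Procedures

For each $n$, the clusters $(Y_i,W_i,X_i)$, $i=1,\dots,n$, are independent and identically distributed, with a law that may depend on $n$. Here $Y_i\in\mathbb R^m$, the matrix $W_i$ is $m\times q$ with entries $W_{ijl}\in[0,1]$, and $X_i$ is $m\times p$ with rows $X_{ij}^\top$. The integers $m$ and $q$ are fixed, while $p\ge1$ may diverge. The true linear predictor $\theta_{0i}\in\mathbb R^m$ has entries
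$$\theta_{0ij}=\sum_{l=1}^q\alpha_{0l}(W_{ijl})+X_{ij}^\top\beta_0,\qquad \int_0^1\alpha_{0l}=0 .$$
The mean function $\mu$ is three times differentiable with $\dot\mu>0$, and acts on vectors entry by entry. Put $A(\theta)=\operatorname{diag}\{\dot\mu(\theta_1),\dots,\dot\mu(\theta_m)\}$, $A_{0i}=A(\theta_{0i})$ and $\epsilon_i=Y_i-\mu(\theta_{0i})$. The model is
$$E(\epsilon_i\mid W_i,X_i)=0,\qquad \operatorname{Cov}(\epsilon_i\mid W_i,X_i)=A_{0i}^{1/2}R_0A_{0i}^{1/2}.$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L_2$ and supremum norms on $[0,1]$. The letter $C$ stands for constants that do not depend on $n$. For $d=u+r$, with $u\ge0$ an integer and $0<r\le1$, let $\mathfrak H_d$ be the set of functions with $|h^{(u)}(w)-h^{(u)}(w')|\le M_0|w-w'|^r$ on $[0,1]$, where $M_0$ is fixed.

Consider splines of a fixed order $J\ge d$ on nonrandom knots whose spacings have bounded ratios. Let $\phi=(\phi_1,\dots,\phi_K)^\top$ be a basis of those with integral zero, such that
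$$\sup_w\|\phi(w)\|\le C\sqrt K,\qquad \|a^\top\phi\|_2\le C\|a\|\quad(a\in\mathbb R^K).\tag{2.1}$$
The basis $\phi_k=\sqrt K(N_k-\int N_k)$ of LLW, formed from all the B-splines $N_k$ but the last, satisfies (2.1). So does an $L_2$-orthonormal basis. By the Jackson-type theorem for splines (de Boor (2001), Chapter XII), followed by centering,
$$\min_a\|h-a^\top\phi\|_\infty\le CK^{-d}\quad\text{for all } h\in\mathfrak H_d \text{ with } \textstyle\int h=0.\tag{2.2}$$

Let $B_i$ be the $m\times qK$ matrix with $j$th row $\{\phi(W_{ij1})^\top,\dots,\phi(W_{ijq})^\top\}$, and let $U_i=(B_i,X_i)$, with rows $U_{ij}^\top$. Stack the coefficients that (2.2) provides for $\alpha_{01},\dots,\alpha_{0q}$ into $a_0$. Put $b_0=(a_0^\top,\beta_0^\top)^\top$ and $e_i=U_ib_0-\theta_{0i}$, so that $\|e_i\|\le CK^{-d}$.

For $\theta\in\mathbb R^m$ and an $m\times m$ matrix $\Omega$, define
$$Q(\theta,\Omega)=A^{1/2}(\theta)\,\Omega\,A^{-1/2}(\theta),\qquad \psi_i(\theta,\Omega)=Q(\theta,\Omega)\{Y_i-\mu(\theta)\}.$$
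Given an estimated working correlation matrix $\widehat R$, a GEE estimator $\hat b=(\hat a^\top,\hat\beta^\top)^\top$ is a root of
$$S(b)=\sum_{i=1}^nU_i^\top\psi_i(U_ib,\widehat R^{-1}).\tag{2.3}$$
The $l$th block $\hat a_l$ of $\hat a$ gives the function estimate $\hat\alpha_l=\hat a_l^\top\phi$.

## 3. Main Theoretical Results

Set $r_n=\{(K+p)/n+K^{-2d}\}^{1/2}$. The conditions are numbered as in LLW.

**(A1)** $\max_{i,j}\|X_{ij}\|\le C\sqrt p$ almost surely.

**(A2)** The functions $\alpha_{01},\dots,\alpha_{0q}$ belong to $\mathfrak H_d$, where $d>1/2$.

**(A3)** $E(\|\epsilon_i\|^{2+\delta}\mid W_i,X_i)\le C$ almost surely, for some $\delta>0$.

**(A4)** With probability tending to one, the spectrum of $n^{-1}\sum_iU_i^\top U_i$ lies in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

**(A5)** For each fixed $\Delta>0$ and all large $n$, the functions $\dot\mu$, $1/\dot\mu$, $|\ddot\mu|$ and $|\mu^{(3)}|$ are almost surely bounded by a constant on all the segments from $\theta_{0ij}$ to $U_{ij}^\top b$ with $\|b-b_0\|\le\Delta r_n$.

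**(A6)** $\|\widehat R^{-1}-\overline R^{-1}\|=O_p(r_n)$ for a nonrandom symmetric matrix $\overline R$. The spectra of $\overline R$ and $R_0$ lie in a fixed compact subset of $(0,\infty)$.

**Remark 3.1.** LLW state (A5) only at the points $U_{ij}^\top b$, with $\Delta$ taken arbitrarily large in their proofs. For their basis the two versions agree. All but at most $J$ coordinates of $\phi(w)$ equal $-\sqrt K\int N_k$, so $\|\phi(w)\|\ge1/C$ for large $K$. Hence, for large $\Delta$, the points $U_{ij}^\top b$ fill an interval containing $\theta_{0ij}$.

Our first statement is Theorem 3.1 of LLW. Condition (A3) is not needed for it.

**Theorem 3.1** (Existence and consistency). *Assume (A1), (A2) and (A4)–(A6), and let $p^2/n$, $K^2/n$ and $p/K^{2d}$ tend to zero. Then, with probability tending to one, (2.3) has a root $\hat b$, which can be chosen so that*
$$\|\hat b-b_0\|=O_p(r_n),\qquad \sum_{l=1}^q\|\hat\alpha_l-\alpha_{0l}\|_2^2+\|\hat\beta-\beta_0\|^2=O_p(r_n^2).$$

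To describe the limit law of $\hat\beta$, put
$$Q_i=Q(\theta_{0i},\overline R^{-1}),\qquad V_i=Q_iA_{0i}=A_{0i}^{1/2}\overline R^{-1}A_{0i}^{1/2}.$$
Let $\mathcal F$ be the linear space of random vectors $g\in\mathbb R^m$ with entries $g_j=\sum_lh_l(W_{1jl})$, where $\int h_l=0$ and $E\,h_l^2(W_{1jl})<\infty$. The functions $h_l$ are the same for every $j$. Give square-integrable random vectors the inner product $E(g^\top V_1g')$.

**(A7)** For $1\le s\le p$, the $s$th column of $X_1$ has an orthogonal projection onto $\mathcal F$, with component functions $h_1^{(s)},\dots,h_q^{(s)}\in\mathfrak H_d$.

Let $\Gamma_i$ be the $m\times p$ matrix with $(j,s)$ entry $\sum_lh_l^{(s)}(W_{ijl})$, and let $\widetilde X_i=X_i-\Gamma_i$. Then
$$E(\widetilde X_1^\top V_1g)=0\qquad(g\in\mathcal F).\tag{3.1}$$
Define
$$\overline{\mathcal S}_0=\sum_i\widetilde X_i^\top Q_i\epsilon_i,\qquad \overline{\mathcal H}_0=\sum_i\widetilde X_i^\top V_i\widetilde X_i,\qquad \overline{\mathcal M}_0=\sum_i\widetilde X_i^\top A_{0i}^{1/2}\overline R^{-1}R_0\overline R^{-1}A_{0i}^{1/2}\widetilde X_i .$$
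The last matrix is the covariance of $\overline{\mathcal S}_0$ given the covariates.

**Theorem 3.2** (Asymptotic normality). *Assume (A1), (A2) and (A4)–(A7), and let $p^3/n$, $pK^2/n$ and $np/K^{4d}$ tend to zero. Then Theorem 3.1 applies, and every root of (2.3) with $\|\hat b-b_0\|=O_p(r_n)$ satisfies*
$$\big\|\overline{\mathcal M}_0^{-1/2}\{\overline{\mathcal H}_0(\hat\beta-\beta_0)-\overline{\mathcal S}_0\}\big\|=O_p(\sqrt{np}\,r_n^2)=o_p(1).\tag{3.2}$$
*If (A3) also holds, then for any nonrandom unit vectors $v=v_n\in\mathbb R^p$,*
$$v^\top\overline{\mathcal M}_0^{-1/2}\overline{\mathcal H}_0(\hat\beta-\beta_0)\to N(0,1)\quad\text{in distribution}.\tag{3.3}$$

**Remark 3.2.** Write $\zeta_n=\sqrt{K+p}$. Since $d>1/2$, the growth conditions of Theorem 3.1 are equivalent to $\zeta_nr_n\to0$. Those of Theorem 3.2 are equivalent to $\sqrt{np}\,r_n^2\to0$, which implies $\zeta_nr_n\to0$ because $\zeta_n\le\sqrt n\,r_n$. LLW also require $p/K^{2d-1}\to0$ and $p^2/K^{2d}\to0$. These follow from the others, being the geometric means of $np/K^{4d}$ with $pK^2/n$ and with $p^3/n$.

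**Remark 3.3.** Statement (3.3) is Theorem 3.2 of LLW, subject to two points.

First, LLW project onto a larger space, in which the functions $h_l$ may depend on $j$. If the resulting functions do not depend on $j$, as when $m=1$, their projection equals ours and the two statements coincide. In general their version is false, as Example 1 shows. Their proof needs the spline approximation of the projection to be a linear combination of the columns of $B_i$, and this requires common functions.

Second, LLW display no conditioning in (A3). We read it conditionally, as in the fixed-design setting of Wang (2011), to which they attribute it. An unconditional bound also suffices when $\delta\ge1$, as the proof shows. Example 2 shows that it does not suffice when $\delta<1$.

## 4. Two Examples

In both examples $q=1$, $\mu(\theta)=\theta$, $\alpha_{01}=0$, $d=2$, $K=\lceil n^{1/3}\rceil$ and $\widehat R=\overline R=R_0=I$. The nonparametric covariate is a scalar $W_i$, shared by the whole cluster. Its law is any fixed one for which the spectrum of $E\{\phi(W_i)\phi(W_i)^\top\}$ stays in a compact subset of $(0,\infty)$.

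For an orthonormal basis the uniform law qualifies. For the basis of LLW, take the equal mixture of the uniform law and a point mass at $1$. Then $E\{a^\top\phi(W_i)\}^2=(K/2)\|\sum_ka_kN_k\|_2^2$, which is of exact order $\|a\|^2$ by the stability of B-splines. In both examples the matrix in (A4) differs from its block-diagonal mean by $O_p(\zeta_n^2/\sqrt n)=o_p(1)$, by (6.2) below, so (A4) holds.

**Example 1** (the projection). Let $m=2$ and $p=1$, and set $X_{i1}=-X_{i2}=W_i-1/2+\sigma_i$, where $\sigma_i$ is an independent symmetric random sign. Let the errors be standard normal, independent of each other and of the covariates. Since $B_i^\top X_i=0$, the estimator $\hat\beta$ is the least squares estimator computed without the spline terms. Given the covariates,
$$\hat\beta-\beta_0\sim N\Big\{0,\ \Big(2\sum_iX_{i1}^2\Big)^{-1}\Big\}.$$
The projection of LLW is $(W_i-1/2)(1,-1)^\top$. All their conditions hold, and their definitions give $\overline{\mathcal H}_0=\overline{\mathcal M}_0=2n$. Their statistic $\sqrt{2n}(\hat\beta-\beta_0)$ therefore has a normal limit with variance $\{1+E(W_1-1/2)^2\}^{-1}<1$. The projection onto $\mathcal F$ is zero, and it gives the right variance.

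**Example 2** (the moment condition). Let $m=1$, $0<\delta<1$ and $p=\lceil n^{\delta/(2+\delta)}\rceil$, so that the growth conditions of Theorem 3.2 hold. Independently of $W_i$, let $X_i$ be $\sqrt p$ times a uniformly chosen signed coordinate vector. Then $\Gamma_i=0$ and $\overline{\mathcal M}_0$ is diagonal.

If the first coordinate of $X_i$ is zero, let $\epsilon_i$ be standard normal. Otherwise let it equal $\pm\sqrt{n/p}$ with probability $p/(2n)$ each, and zero with the remaining probability. The conditional variance is one, and
$$E|\epsilon_i|^{2+\delta}\le C+n^{\delta/2}p^{-1-\delta/2}\le C+1.$$
However, the first coordinate of $\overline{\mathcal M}_0^{-1/2}\overline{\mathcal S}_0$ is zero with probability at least $(1-1/n)^n-o(1)\to e^{-1}$. By (3.2), which does not use (A3), statement (3.3) fails for $v=(1,0,\dots,0)^\top$.

## 5. Conclusions and Discussions

The two sets of growth conditions have a common source. The linearization error is $O_p(\kappa nr_n^2)$. For consistency $\kappa$ is of order $\sqrt{K+p}$, and the error must be small relative to $nr_n$. For normality $\kappa$ is of order $\sqrt p$, and the error must be small relative to $\sqrt n$. We do not claim that these conditions are necessary.

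As in the main theorems of LLW, the rate of $\widehat R$ and the smoothness of the projection are hypotheses. We have not considered their verification, the estimation of the covariance matrix, or the penalized estimator that LLW use for variable selection.

## 6. Proofs

Let $\mathcal D$ denote all the covariates. We work on the event in (A4), which is determined by $\mathcal D$. By (A1), (2.1) and (2.2),
$$\|U_i\|\le C\zeta_n,\qquad \|e_i\|\le CK^{-d}\le Cr_n,\qquad 1\le\zeta_n\le\sqrt n\,r_n.\tag{6.1}$$
By (A5) and (A6), $\|Q_i\|\le C$, and the eigenvalues of $V_i$ and $\operatorname{Cov}(\epsilon_i\mid\mathcal D)$ lie in $[1/C,C]$.

If $\Xi_1,\dots,\Xi_n$ are independent centered random matrices with $E\|\Xi_i\|^2\le\tau_n^2$, then $E\|\sum_i\Xi_i\|^2\le n\tau_n^2$, and so
$$\Big\|\sum_i\Xi_i\Big\|=O_p(\sqrt n\,\tau_n).\tag{6.2}$$
The same is true if the hypotheses hold conditionally on $\mathcal D$.

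### A Preliminary Lemma

Write $\eta_i(b)=U_ib-\theta_{0i}=U_i(b-b_0)+e_i$.

**Lemma 6.1.** *Assume (A1), (A2), (A4)–(A6) and $\zeta_nr_n\to0$. Let $Z_1,\dots,Z_n$ be matrices of equal size with $m$ rows, determined by $\mathcal D$, with $\|Z_i\|\le\kappa_n$ for a nonrandom $\kappa_n$. Then, for each fixed $\Delta$,*
$$\sup_{\|b-b_0\|\le\Delta r_n}\Big\|\sum_iZ_i^\top\big\{\psi_i(U_ib,\widehat R^{-1})-Q_i\epsilon_i+V_i\eta_i(b)\big\}\Big\|=O_p(\kappa_nnr_n^2).$$

*Proof.* Constants in this proof may depend on $\Delta$. Define
$$L_i=\begin{pmatrix}U_i&K^de_i&0\\0&0&I_{m^2}\end{pmatrix},\qquad t=t(b)=\begin{pmatrix}b-b_0\\K^{-d}\\ \operatorname{vec}(\widehat R^{-1}-\overline R^{-1})\end{pmatrix}.$$
Then $L_it$ is the displacement from $(\theta_{0i},\overline R^{-1})$ to $(U_ib,\widehat R^{-1})$, and $L_i$ is determined by $\mathcal D$. By (6.1), (A4) and (A6),
$$\|L_i\|\le C\zeta_n,\qquad\lambda_{\max}\Big(\sum_iL_i^\top L_i\Big)\le Cn,\qquad\sup_b\|t\|=O_p(r_n).$$
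In particular, with probability tending to one, $\|L_it\|\le1$ for all $i$ and all $b$ in the ball.

On this event, (A5) shows that $Q$, the first two derivatives of $Q$ and $\mu$, and $\mu(\theta)-\mu(\theta_{0i})$ are bounded along each displacement. Hence the second derivatives of $\psi_i$ there are at most $C\omega_i$, where $\omega_i=1+\|\epsilon_i\|$. Taylor's theorem and the product rule give
$$\psi_i(U_ib,\widehat R^{-1})-Q_i\epsilon_i+V_i\eta_i(b)=T_iL_it+\rho_i,\qquad\|\rho_i\|\le C\omega_i\|L_it\|^2,$$
where $T_i$ is the derivative of $(\theta,\Omega)\mapsto Q(\theta,\Omega)\epsilon_i$ at $(\theta_{0i},\overline R^{-1})$.

The entries of $T_i$ are linear forms in $\epsilon_i$ with bounded coefficients determined by $\mathcal D$. Thus (6.2), applied given $\mathcal D$, yields
$$\sup_b\Big\|\sum_iZ_i^\top T_iL_it\Big\|\le\Big\|\sum_iZ_i^\top T_iL_i\Big\|\sup_b\|t\|=O_p(\sqrt n\,\kappa_n\zeta_nr_n)=O_p(\kappa_nnr_n^2).$$

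For the remainder, $\|\sum_iZ_i^\top\rho_i\|\le C\kappa_n\,t^\top(\sum_i\omega_iL_i^\top L_i)\,t$. Since $E(\omega_i^2\mid\mathcal D)\le C$, the conditional mean of the matrix in parentheses has largest eigenvalue at most $Cn$. By (6.2), the matrix differs from that mean by $O_p(\sqrt n\,\zeta_n^2)$, which is $o_p(n)$ because $\zeta_n^2/\sqrt n\le\zeta_nr_n$. So the remainder is also $O_p(\kappa_nnr_n^2)$, uniformly in $b$. □

### Proof of Theorem 3.1

Put $H=\sum_iU_i^\top V_iU_i$ and $s_n=\sum_iU_i^\top(Q_i\epsilon_i-V_ie_i)$. By (A4), $\lambda_{\min}(H)\ge n/C$. Use (6.2) for the first part of $s_n$, and the Cauchy–Schwarz inequality with (A4) for the second. This gives $\|s_n\|=O_p(\sqrt n\,\zeta_n+nK^{-d})=O_p(nr_n)$.

Apply Lemma 6.1 with $Z_i=U_i$ and $\kappa_n=C\zeta_n$. Since $\zeta_nr_n\to0$,
$$b+H^{-1}S(b)=b_0+H^{-1}s_n+o_p(r_n)$$
uniformly on the ball $\|b-b_0\|\le\Delta r_n$, for each fixed $\Delta$.

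Given $\varepsilon>0$, choose $\Delta$ so that $\|H^{-1}s_n\|\le\Delta r_n/2$ with probability at least $1-\varepsilon$ for large $n$. Then, with probability at least $1-2\varepsilon$ for large $n$, the continuous map $b\mapsto b+H^{-1}S(b)$ sends the ball into itself. By Brouwer's theorem it has a fixed point there, and this is a root of $S$.

A root $\hat b$ nearest to $b_0$ therefore exists with probability tending to one and satisfies $\|\hat b-b_0\|=O_p(r_n)$. The bound for the functions follows from (2.1) and (2.2). □

### Proof of Theorem 3.2

By Remark 3.2, $\sqrt{np}\,r_n^2\to0$ and $\zeta_nr_n\to0$, so Theorem 3.1 and Lemma 6.1 apply. By (A7) and (2.2), there is a nonrandom $qK\times p$ matrix $\Pi$ such that $Z_i=X_i-B_i\Pi$ satisfies
$$\|Z_i-\widetilde X_i\|=\|\Gamma_i-B_i\Pi\|\le C\sqrt p\,K^{-d}\le C\sqrt p\,r_n\to0.\tag{6.3}$$

*Step 1: two bounds on the design.* We claim that
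$$\|\Gamma_i\|+\|\widetilde X_i\|+\|Z_i\|\le C\sqrt p,\qquad\lambda_{\min}(\overline{\mathcal M}_0)\ge n/C.\tag{6.4}$$

A projection does not increase norms, so $E\|\Gamma_1\|^2\le CE\|X_1\|^2\le Cp$. By (A4) and (6.3), $c_1\|\Pi\|^2\le n^{-1}\sum_i\|B_i\Pi\|^2=O_p(p)$. As $\Pi$ is nonrandom, $\|\Pi\|^2=O(p)$, and (2.1) and (2.2) give $\sum_{l,s}\|h_l^{(s)}\|_2^2=O(p)$. Any $h\in\mathfrak H_d$ is uniformly within $M_0$ of its Taylor polynomial of degree $u$, and all norms on such polynomials are equivalent. Hence $\|h\|_\infty\le C(1+\|h\|_2)$, and $\|\Gamma_i\|\le C\sqrt p$. The first claim now follows from (A1) and (6.3).

For the second claim, note that $Z_i=U_i(-\Pi^\top,I_p)^\top$. By (A4), $\sum_i\|Z_ix\|^2\ge c_1n$ for all unit vectors $x$. By (6.3), $\sum_i\|\widetilde X_ix\|^2\ge c_1n/2$ for all such $x$ when $n$ is large. Now use (A5) and (A6).

*Step 2: the expansion.* Write $\hat\eta_i=\eta_i(\hat b)$. Since
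$$\sum_iZ_i^\top\psi_i(U_i\hat b,\widehat R^{-1})=(-\Pi^\top,I_p)S(\hat b)=0,$$
and $\|\hat b-b_0\|=O_p(r_n)$, Lemma 6.1 with $\kappa_n=C\sqrt p$ gives
$$\Big\|\sum_iZ_i^\top(V_i\hat\eta_i-Q_i\epsilon_i)\Big\|=O_p(\sqrt p\,nr_n^2).\tag{6.5}$$

We may replace $Z_i$ by $\widetilde X_i$ in (6.5). Indeed, (A4) gives $\sum_i\|\hat\eta_i\|=O_p(nr_n)$, so by (6.3) the first part of the sum changes by $O_p(\sqrt p\,nr_n^2)$. By (6.2) and (6.3), the second part changes by $O_p(\sqrt{np}\,r_n)$, which is no larger.

Next, write
$$\hat\eta_i=\widetilde X_i(\hat\beta-\beta_0)+G_i\begin{pmatrix}\hat b-b_0\\K^{-d}\end{pmatrix},\qquad G_i=(B_i,\ \Gamma_i,\ K^de_i).$$
Every column of $G_1$ lies in $\mathcal F$, so by (3.1) the independent matrices $\widetilde X_i^\top V_iG_i$ are centered. Their norms are at most $C\sqrt p\,\zeta_n$. By (6.2), the term containing $G_i$ contributes $O_p(\sqrt{np}\,\zeta_nr_n)=O_p(\sqrt p\,nr_n^2)$ to (6.5). What remains is
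$$\|\overline{\mathcal H}_0(\hat\beta-\beta_0)-\overline{\mathcal S}_0\|=O_p(\sqrt p\,nr_n^2).$$
With (6.4), this proves (3.2).

*Step 3: the limit law.* We have $v^\top\overline{\mathcal M}_0^{-1/2}\overline{\mathcal S}_0=\sum_if_i^\top\epsilon_i$, where $f_i=Q_i^\top\widetilde X_i\overline{\mathcal M}_0^{-1/2}v$. Given $\mathcal D$, the summands are independent and centered, and their variances add up to one. Hence $\sum_i\|f_i\|^2\le C$, while (6.4) gives $\max_i\|f_i\|\le C\sqrt{p/n}$. Under (A3),
$$\sum_iE(|f_i^\top\epsilon_i|^{2+\delta}\mid\mathcal D)\le C\max_i\|f_i\|^\delta\sum_i\|f_i\|^2\le C(p/n)^{\delta/2}\to0 .$$
If (A3) is replaced by the unconditional bound $E\|\epsilon_i\|^3\le C$, then instead
$$\sum_iE(|f_i^\top\epsilon_i|^3\mid\mathcal D)\le C(p/n)^{3/2}\sum_iE(\|\epsilon_i\|^3\mid\mathcal D)=O_p(\sqrt{p^3/n})=o_p(1).$$

In either case, Lyapunov's theorem shows that the conditional distribution function of $\sum_if_i^\top\epsilon_i$ converges in probability to the standard normal one. Bounded convergence removes the conditioning, and (3.3) follows from (3.2). □

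## References

Cheng, G., Zhou, L. and Huang, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20**, 141–163.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer, New York.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* **50**, 30–40.

Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Li, Q. (2000). Efficient estimation of additive partially linear models. *International Economic Review* **41**, 1073–1092.

Lian, H., Liang, H. and Wang, L. (2014). Generalized additive partial linear models for clustered data with diverging number of covariates using GEE. *Statistica Sinica* **24**, 173–196.

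Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73**, 13–22.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics* **79**, 147–168.

Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *The Annals of Statistics* **12**, 1298–1309.

Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. *The Annals of Statistics* **39**, 389–417.

Wang, L., Liu, X., Liang, H. and Carroll, R. J. (2011). Estimation and variable selection for generalized additive partial linear models. *The Annals of Statistics* **39**, 1827–1851.

Wang, L., Xue, L., Qu, A. and Liang, H. (2014). Estimation and model selection in generalized additive partial linear models for correlated data with diverging number of covariates. *The Annals of Statistics* **42**, 592–624.

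Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. *Journal of Multivariate Analysis* **65**, 245–260.
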